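# Copulas of portfolio pairs at a single threshold determine the tails of a regular density, up to location and scale, in three or more dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

Kato, Yoshiba and Eguchi measure tail asymmetry by comparing the probability that two variables both fall below their $u$-quantiles with the probability that both exceed their $(1-u)$-quantiles. We determine what these probabilities reveal when they are known for all pairs of portfolios (linear combinations, short positions allowed) of a random vector in $\mathbb R^d$. The vector is assumed to be regular, meaning that it has a positive continuous density with a mild integrability property on hyperplanes. For $d\ge3$ and any one threshold $u\in(0,1/2)$, the probabilities determine, up to translation and dilation, the $u$-quantile of every portfolio and the density outside a bounded central region. In particular, the measure vanishes for all pairs if and only if the density is centrally symmetric outside that region. Both statements fail for $d=2$, at every threshold. For $d\ge3$ and a class of analytic densities containing the skew-normal and skew-$t$ families, long-only pairs suffice and the entire distribution is determined up to translation and dilation. A rank-based test is also given.

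## 1 Introduction

Returns on financial portfolios often fall together more frequently than they rise together (Longin and Solnik, 2001; Ang and Chen, 2002). Copulas are the usual tool for describing this phenomenon, because they separate dependence from the marginal distributions. Empirical studies commonly fix a threshold, such as 5%, and count how often two portfolios pass their own quantiles on the same day.

A basic question is how much such counts say about the underlying assets. For one pair of variables they say little. They estimate one value of the copula in each tail, and by Sklar's theorem these values place no restriction on the margins. They also leave open what happens at more extreme thresholds. However, all portfolios are built from the same assets, so their copulas and margins cannot be chosen separately.

Several copula-based measures of tail asymmetry are available, including those of Rosco and Joe (2013) and Krupskii (2017). Kato, Yoshiba and Eguchi (2022) introduced the log-ratio $\alpha(u)$ of the upper and lower joint tail probabilities. They noted that conclusions may depend on the choice of $u$, and suggested collecting the pairwise values in a matrix. Koike, Kato and Yoshiba (2024) developed related tests of tail equivalence. Radial symmetry of a whole copula is tested by Genest and Nešlehová (2014) and Beare and Seo (2020). These works treat fixed coordinates. Banerjee and Deb (2026) examine the skewness of projections, which uses their numerical values rather than their ranks.

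In this paper we consider all pairs of portfolios and only one threshold $u\in(0,1/2)$. For regular densities (Definition 2) in dimension $d\ge3$, we prove that the joint exceedance probabilities determine the density on the whole tail region, up to translation and dilation. Thus one value of each copula determines, up to the same transformations, the tails of all the margins. It also determines the joint exceedance probabilities at every smaller threshold. Moreover, $\alpha(u)$ vanishes for all pairs exactly when the density is centrally symmetric on the tail region. The restriction on the dimension is necessary. In the plane, the same data are compatible with every smooth, positively curved quantile contour.

Section 2 contains the definitions and a differentiation formula, and Section 3 states the main theorems. Section 4 treats the bivariate case. Section 5 gives consequences for some existing models, and Section 6 presents a sample analogue. Section 7 compares the results with other uniqueness theorems, and Section 8 discusses their scope. The proofs are in the Supplementary Material that follows the references.

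Throughout, $d\ge2$ and $\mathbb S$ is the unit sphere of $\mathbb R^d$. A *pair* $(a,b)$ consists of two linearly independent vectors, and $a^\perp$ is the orthogonal complement of $a$. Quantities belonging to a second random vector $X^*$ carry a star. The subscript $u$ is dropped when the threshold is fixed.

## 2 Definitions and basic properties

**Definition 1.** Let $X$ have a positive density $f$ on $\mathbb R^d$. For $a\ne0$ and $0<u<1$, define $q_u(a)$ by $\mathbb P\{a\cdot X>q_u(a)\}=u$, and put $H_u(a)=\{x:a\cdot x>q_u(a)\}$. The *joint exceedance function* and the *tail region* are
$$
D_u(a,b)=\mathbb P\{X\in H_u(a)\cap H_u(b)\},\qquad 
\mathcal T_u=\{x:a\cdot x\ge q_u(a)\text{ for some }a\in\mathbb S\}.
$$

If $C_{a,b}$ is the copula of $(a\cdot X,b\cdot X)$, then $D_u(-a,-b)=C_{a,b}(u,u)$. The measure of Kato et al. (2022) for this pair is therefore
$$
\alpha_{a,b}(u)=\log\frac{D_u(a,b)}{D_u(-a,-b)} .
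$$
The tail region is the set of points with halfspace depth at most $u$.

**Definition 2.** We call $X$ *regular* if it has a positive continuous density $f$ on $\mathbb R^d$ and
$$
(a,t)\longmapsto\int_{\{a\cdot x=t\}}(1+|x|)f(x)\,dx
$$
is finite and continuous on $\mathbb S\times\mathbb R$.

By dominated convergence, a positive continuous density is regular if $f(x)\le K(1+|x|)^{-d-\varepsilon}$ for some $K,\varepsilon>0$. In particular, $X$ need not have a mean.

**Lemma 1.** *Let $X$ be regular. Then $q_u(a)$ is continuously differentiable in $(a,u)$, and $c(a)=\nabla_a q_u(a)$ is the centroid of $f$ on the hyperplane $\partial H_u(a)$. For $a\in\mathbb S$, put*
$$
g_a(y)=f(c(a)+y)\quad(y\in a^\perp),\qquad B(a,b)=q(b)-b\cdot c(a).
$$
*For every pair $(a,b)$ with $a\in\mathbb S$ and every $v\in a^\perp$,*
$$
\frac{d}{d\epsilon}D_u(a+\epsilon v,b)\Big|_{\epsilon=0}
=v\cdot\int_{a^\perp}y\,\mathbf 1\{b\cdot y>B(a,b)\}\,g_a(y)\,dy. \tag{1}
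$$
*If also $b\in\mathbb S$, and $p(a,b)$ is the fraction of the mass of $g_a$ in $\{b\cdot y>B(a,b)\}$, then*
$$
\partial_uD_u(a,b)=p(a,b)+p(b,a). \tag{2}
$$

The statement about the centroid is classical. It is Dupin's theorem on floating bodies (see Nagy, Schütt and Werner, 2019), and also the formula for the gradient of value-at-risk (Gouriéroux, Laurent and Scaillet, 2000).

**Proposition 1.** *Let $X$ be regular and $0<u<1/2$. Then:*

*(i) $X$ and $\lambda X+m$ have the same joint exceedance function for all $\lambda>0$ and $m\in\mathbb R^d$, while that of $-X$ is $D_u(-a,-b)$;*

*(ii) the width $w_u(a)=q_u(a)+q_u(-a)$ is positive;*

*(iii) $\mathcal T_u$ is the union of the hyperplanes $\partial H_u(a)$, and its complement is bounded and convex;*

*(iv) if a regular vector $X^*$ has the same density as $X$ on $\mathcal T_u$, then $q^*_{u'}=q_{u'}$ and $D^*_{u'}=D_{u'}$ for all $0<u'\le u$.*

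Properties (i) and (iv) show that $D_u$ cannot reveal location, scale, or the shape of the density in the central region.

## 3 Determination of the tails by a single threshold

Our main result is that nothing else is lost when $d\geq3$.

**Theorem 1.** *Let $d\ge3$ and $0<u<1/2$, and let $X$ and $X^*$ be regular. Then $D_u^*(a,b)=D_u(a,b)$ for all pairs if and only if there exist $\lambda>0$ and $m\in\mathbb R^d$ such that $X^*$ and $\lambda X+m$ have the same density on $\lambda\mathcal T_u+m$. In that case*
$$
q^*_{u'}(a)=\lambda q_{u'}(a)+m\cdot a\qquad(a\ne0,\ 0<u'\le u).
$$

The difficulty is that the halfspaces $H_u(a)$ are unknown, so the problem is nonlinear. Formula (1) gives first moments of halfspaces inside each hyperplane $\partial H_u(a)$, but not the positions of these halfspaces. When the hyperplane has dimension at least two, its halfspaces of a given small mass form a connected family. We show that the unknown ratio $B^*/B$ is constant on each such family. This first forces the widths $w^*$ and $w$ to be proportional. After rescaling, $q^*-q$ is an odd function, and a topological argument shows that it is linear. No convexity of $q$ is needed.

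Taking $X^*=-X$ identifies exactly what the measure $\alpha$ detects.

**Theorem 2.** *Let $d\ge3$ and $0<u<1/2$, and let $X$ be regular. Then $\alpha_{a,b}(u)=0$ for all pairs if and only if there exists $m\in\mathbb R^d$ such that*
$$
f(x)=f(2m-x)\qquad(x\in\mathcal T_u). \tag{3}
$$
*In that case, for all $0<u'\le u$, we have $\alpha_{a,b}(u')=0$ for all pairs and*
$$
q_{u'}(a)-q_{u'}(-a)=2m\cdot a\qquad(a\ne0). \tag{4}
$$

Under these assumptions, any departure from central symmetry in the tail region is visible in the ranks of some two portfolios at the threshold $u$ itself. This holds however far out the departure lies. The pairs of coordinates alone would not do, since they have $\alpha\equiv0$ whenever the coordinates are independent, however skewed they are.

## 4 The bivariate case

Theorems 1 and 2 are false in the plane. Write $e_\theta=(\cos\theta,\sin\theta)$.

**Theorem 3.** *Let $d=2$ and $0<u<1/2$. Let $h$ be any $2\pi$-periodic, twice continuously differentiable function with $h+h''>0$. Then there is a regular vector $X^*$ with $q_u^*(e_\theta)=h(\theta)$ whose joint exceedance function at $u$ equals that of the standard bivariate normal distribution.*

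For example, take $h(\theta)=9+\cos3\theta$. Then $\alpha^*_{a,b}(u)=0$ for all pairs, but $h(\theta)-h(\theta+\pi)=2\cos3\theta$. Hence (4) fails for every $m$.

Symmetry can still be characterized in the plane if thresholds approaching the median are used.

**Theorem 4.** *Let $d\ge2$, let $X$ be regular, and let $0<u_k<1/2$ with $u_k\to1/2$. Then $\alpha_{a,b}(u_k)=0$ for all pairs and all $k$ if and only if $X$ is centrally symmetric about some point.*

## 5 Consequences for some existing models

### 5.1 Elliptical distributions

**Corollary 1.** *Let $d\ge3$ and $0<u<1/2$. Let $X$ be regular and let $\Sigma$ be positive definite. Suppose that $D_u(a,b)$ depends only on $a^T\Sigma b/(a^T\Sigma a\cdot b^T\Sigma b)^{1/2}$. Then, for some $m$, the density is a function of $(x-m)^T\Sigma^{-1}(x-m)$ on $\mathcal T_u$. If $D_u$ equals the joint exceedance function of $N(0,\Sigma)$, then $f$ equals the density of $N(m,\lambda^2\Sigma)$ on $\mathcal T_u$ for some $m$ and $\lambda>0$.*

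Thus, in this setting, the joint exceedances of all pairs can match those of a Gaussian model at one threshold only if the tails are exactly Gaussian.

### 5.2 Skew families and long-only portfolios

We say that $X$ satisfies Condition (A) if its density is positive and, for some $K,\varepsilon>0$, extends holomorphically to $\{x+iy:|y|<\varepsilon(1+|x|)\}$ with
$$
|f(x+iy)|\le K(1+|x|)^{-d-\varepsilon}.
$$
This condition holds for the normal, $t$ and skew-normal distributions, for the skew-$t$ distributions of Azzalini and Capitanio (2003), and for their finite mixtures.

**Corollary 2.** *Let $d\ge3$ and $0<u<1/2$, and let $X$ and $X^*$ satisfy Condition (A). Let $\mathcal O$ be a nonempty open set of pairs, for example those with positive entries. If $D_u^*=D_u$ on $\mathcal O$, then $X^*$ has the distribution of $\lambda X+m$ for some $\lambda>0$ and $m$. If $\alpha_{a,b}(u)=0$ on $\mathcal O$, then $X$ is centrally symmetric.*

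### 5.3 Regularly varying distributions

The limit $\alpha_{a,b}(0)=\lim_{u\downarrow0}\alpha_{a,b}(u)$ has a similar interpretation.

**Corollary 3.** *Let $d\ge3$ and let $X$ have a positive density. Let $f_0$ be positive and continuous on $\mathbb R^d\setminus\{0\}$, and positively homogeneous of degree $-d-\gamma$ with $\gamma>0$. Suppose that, for some positive function $\sigma$,*
$$
u^{-1}\mathbb P\{X/\sigma(u)\in E\}\to\int_Ef_0\qquad(u\downarrow0)
$$
*for every Borel set $E$ that is bounded away from the origin and has a Lebesgue-null boundary. Then $\alpha_{a,b}(0)$ exists for all pairs. It vanishes for all pairs if and only if $f_0$ is even.*

## 6 A sample analogue

Let $X_1,\dots,X_n$ be a random sample and $0<u<1/2$. Let $\hat q(a)$ be the $(\lfloor nu\rfloor+1)$-th largest of the values $a\cdot X_i$. Define
$$
\hat D(a,b)=\frac1n\sum_{i=1}^n\mathbf 1\{a\cdot X_i>\hat q(a),\ b\cdot X_i>\hat q(b)\},\qquad
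\hat S=\sup_{(a,b)}|\hat D(a,b)-\hat D(-a,-b)|.
$$
Let $S$ be the same supremum with $D_u$ in place of $\hat D$. The statistic $\hat S$ is affine invariant and uses only the ranks of portfolios. It needs no estimate of a centre.

**Proposition 2.** *Let $X$ be regular and $0<\delta<1$. Put*
$$
\varepsilon_n=6\left[\frac{32\{2(d+1)\log(n+1)+\log(8/\delta)\}}n\right]^{1/2}+\frac{4d}n .
$$
*Then $\mathbb P(|\hat S-S|>\varepsilon_n)\le\delta$. For $d\ge3$, rejecting when $\hat S>\varepsilon_n$ gives a test of level $\delta$ for the hypothesis that (3) holds for some $m$. The test is consistent against every regular alternative.*

The critical value is conservative, and no claim of efficiency is made.

## 7 Comparison with other uniqueness theorems

The theorem of Cramér and Wold (1936) recovers a distribution from the quantiles of all portfolios at all levels. The quantiles at one level do not determine the tail, as spherical distributions with a common $u$-quantile show. Even the halfspace depth, which uses all levels, does not always determine the distribution (Nagy, 2021).

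The support theorems for the Radon transform are closest to Theorem 1. They recover a density outside a ball from the probabilities of all halfspaces that miss the ball. They require an additional assumption, such as faster than polynomial decay (see Boman and Lindskog, 2009). In Theorem 1 polynomial tails are allowed, the halfspaces all have the same probability, and their positions are not given. In exchange, we use their pairwise intersections, and we recover the tail up to translation and dilation.

Two known constructions enter the proofs. The relation between the masses and first moments of halfspaces in Lemma S1 is the one underlying the zonoid regions of Koshevoy and Mosler (1997). The tangent coordinates used for Theorem 3 are those of Crofton's formula (see Santaló, 1976).

## 8 Discussion

For regular densities in three or more dimensions, we have shown that the joint exceedance probabilities of all portfolio pairs at one threshold determine the tail up to location and scale. In this setting $\alpha(u)$ detects every departure from central symmetry in the tail region.

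The results use infinitely many pairs and densities that are positive everywhere. We have not treated bounded supports, and we have not obtained a quantitative stability estimate. We do not know whether long-only pairs suffice without analyticity, or whether two thresholds suffice in the plane.

---

# Supplementary Material

## S1 Proofs

### S1.1 Proofs of Lemma 1 and Proposition 1

*Proof of Lemma 1.* Fix $a\in\mathbb S$. Let $E$ be either $\mathbb R^d$ or a halfspace whose normal is not parallel to $a$. For small $v\in a^\perp$ and $t\in\mathbb R$, put
$$
G_E(v,t)=\mathbb P\{(a+v)\cdot X>t,\ X\in E\}=\int_{a^\perp}\int_{t-v\cdot y}^\infty(f\mathbf 1_E)(y+sa)\,ds\,dy .
$$
The map $x(y)=y+(t-v\cdot y)a$ parametrizes the hyperplane $\{(a+v)\cdot x=t\}$. It has constant Jacobian $|a+v|$, and $|y|\le|x(y)|$. Consider
$$
I_0=\int_{a^\perp}(f\mathbf 1_E)(x(y))\,dy,\qquad I_1=\int_{a^\perp}y\,(f\mathbf 1_E)(x(y))\,dy .
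$$
Both integrands are dominated by $(1+|x(y)|)f(x(y))$. This majorant is pointwise continuous in $(v,t)$, and its integral is continuous by regularity. The generalized dominated convergence theorem therefore shows that $I_0$ and $I_1$ are jointly continuous in $v$, $t$ and the halfspace $E$.

By Fubini's theorem, the increment of $G_E$ along a segment in $(v,t)$ is the integral of $I_1\cdot dv-I_0\,dt$. Hence $G_E$ is $C^1$, with $\nabla_vG_E=I_1$ and $\partial_tG_E=-I_0$.

Take $E=\mathbb R^d$, so that $I_0>0$. The implicit function theorem and the positive homogeneity of $q_u$ show that $q_u(a)$ is $C^1$. Moreover $\partial_uq_u(a)=-1/I_0$, and the component of $c(a)$ in $a^\perp$ is $I_1/I_0$, both evaluated at $(v,t)=(0,q(a))$. Euler's identity gives $a\cdot c(a)=q(a)$. Thus $c(a)$ is the centroid.

Now take $E=H(b)$. The derivative of $D(a+\epsilon v,b)=G_E(\epsilon v,q(a+\epsilon v))$ at zero is $v\cdot I_1-(v\cdot c(a))I_0$. Moving the origin of the hyperplane to $c(a)$ gives (1). Finally, $\mathbb P(a\cdot X>s,\ b\cdot X>t)$ has continuous partial derivatives of the form $-I_0$, so the chain rule gives (2). ∎

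*Proof of Proposition 1.* Properties (i), (ii) and (iv) follow from the definitions. For (iii), suppose that $a\cdot x-q(a)\ge0$. Then $-a\cdot x-q(-a)\le-w(a)<0$. Since $q$ is continuous and $\mathbb S$ is connected, $b\cdot x=q(b)$ for some $b\in\mathbb S$. The complement of $\mathcal T_u$ is the intersection of the halfspaces $\{a\cdot x<q(a)\}$, so it is bounded and convex. ∎

### S1.2 Three auxiliary lemmas

Let $g$ be a positive continuous function on a Euclidean space of dimension $k\geq1$, with $\int(1+|y|)g<\infty$. For a unit vector $\xi$ and $r\in\mathbb R$, put
$$
M(\xi,r)=\int_{\xi\cdot y>r}g(y)\,dy,\qquad Z(\xi,r)=\int_{\xi\cdot y>r}y\,g(y)\,dy .
$$
These functions are continuous. The function $r\mapsto\xi\cdot Z(\xi,r)$ is strictly increasing on $(-\infty,0]$ and strictly decreasing on $[0,\infty)$. Let $g^*$ be a second function of the same kind.

**Lemma S1.** *(i) If $Z(\xi,r)=Z^*(\xi,r)$ for all $\xi$ and all $r>0$, then $g=g^*$.*

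*(ii) Let $k\ge2$. Suppose that for every $\xi$ and $r>0$ there is $\tau(\xi,r)>0$ with*
$$
Z(\xi,r)=Z^*(\xi,\tau(\xi,r)).
$$
*Then $\tau$ is unique. On the set where $M(\xi,r)<s_0:=\min_\xi M(\xi,0)$, the ratio $\tau(\xi,r)/r$ is a function of $M(\xi,r)$ alone.*

*Proof.* (i) Let $\mu$ and $\mu^*$ be the images of $g\,dy$ and $g^*dy$ under $y\mapsto\xi\cdot y$. The assumption gives $\int_r^\infty t\,d\mu=\int_r^\infty t\,d\mu^*$ for all $r>0$. Hence $\mu=\mu^*$ on $(0,\infty)$. Using $-\xi$ gives equality on $(-\infty,0)$, and neither measure has an atom. The Cramér–Wold theorem and continuity give $g=g^*$.

(ii) Taking inner products with $\xi$ shows that $\tau$ is unique, continuous and strictly increasing in $r$. For $0<s<s_0$, let $r(\xi,s)>0$ solve $M(\xi,r)=s$. Put
$$
z(\xi,s)=Z(\xi,r(\xi,s)),\qquad \eta(\xi,s)=M^*\bigl(\xi,\tau(\xi,r(\xi,s))\bigr).
$$
All these functions are continuous.

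We first show that $\eta$ does not depend on $\xi$. Fix $s$ and two unit vectors $\xi_1,\xi_2$, and use subscripts for the corresponding values. Let $E_i=\{\xi_i\cdot y>r_i\}$. Integrating the inequality
$$
(\xi_1\cdot y-r_1)(\mathbf 1_{E_2}-\mathbf 1_{E_1})\le0
$$
against $g$ gives $\xi_1\cdot(z_2-z_1)\le0$, because both halfspaces have mass $s$. Interchanging the indices gives $\xi_2\cdot(z_2-z_1)\ge0$. Therefore
$$
\xi_1\cdot(z_2-z_1)\ge(\xi_1-\xi_2)\cdot(z_2-z_1)\ge-|\xi_1-\xi_2|\,|z_1-z_2| .
$$
Under $g^*$, the halfspaces $\{\xi_i\cdot y>\tau_i\}$ have moments $z_i$ and masses $\eta_i$. The same integration now gives
$$
\xi_1\cdot(z_2-z_1)\le\tau_1(\eta_2-\eta_1).
$$
Combining the last two displays, and interchanging the indices, we obtain
$$
|\eta_1-\eta_2|\le\frac{|\xi_1-\xi_2|\,|z_1-z_2|}{\min(\tau_1,\tau_2)} .
$$
Since $z$ is continuous, $\eta(\cdot,s)$ has derivative zero everywhere. The unit sphere is connected because $k\ge2$. Hence $\eta(\xi,s)=\eta(s)$.

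Next fix $\xi$, take $0<s_1<s_2<s_0$, and again use subscripts. The number $\xi\cdot(z_2-z_1)$ lies between $r_2(s_2-s_1)$ and $r_1(s_2-s_1)$. It also lies between $\tau_2(\eta_2-\eta_1)$ and $\tau_1(\eta_2-\eta_1)$. Thus
$$
\frac{r_2}{\tau_1}\le\frac{\eta(s_2)-\eta(s_1)}{s_2-s_1}\le\frac{r_1}{\tau_2}.
$$
It follows that $\eta$ is differentiable and that $r/\tau=\eta'(s)$, which does not depend on $\xi$. ∎

**Lemma S2.** *Let $d\ge3$ and $0<u<1/2$. Let $X$ and $X^*$ be regular with $D_u=D_u^*$, and fix $a\in\mathbb S$. Then there are a closed spherical cap $V$ centred at $-a$ and a continuous function $A:V\to[0,\infty)$, vanishing only at $-a$, with the following property. On $V$ we have $B(a,\cdot)>0$, and*
$$
\rho_a(b)=\frac{B^*(a,b)}{B(a,b)}
$$
*depends on $b$ only through $A(b)$.*

*Proof.* We use the notation of Lemma S1 with $g=g_a$ and $g^*=g_a^*$ on $a^\perp$. For a unit vector $\xi\in a^\perp$, put $R(t)=B(a,\xi+ta)$ and $R^*(t)=B^*(a,\xi+ta)$. By (1),
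$$
Z(\xi,R(t))=Z^*(\xi,R^*(t))\qquad(t\in\mathbb R). \tag{S1}
$$
As $t\to+\infty$, differentiability of $q$ gives
$$
R(t)=t\{q(a+\xi/t)-q(a)\}-\xi\cdot c(a)\to0 .
$$
As $t\to-\infty$, we have $R(t)/|t|\to B(a,-a)=w(a)>0$. The same statements hold for $R^*$.

Letting $t\to+\infty$ in (S1) gives $Z(\xi,0)=Z^*(\xi,0)$. The functions $\xi\cdot Z(\xi,\cdot)$ and $\xi\cdot Z^*(\xi,\cdot)$ therefore have the same maximum, and each attains it only at zero. Hence $R(t)=0$ if and only if $R^*(t)=0$.

Let $t_0\in(-\infty,+\infty]$ be the first zero of $R$, with $t_0=+\infty$ if there is none. On $(-\infty,t_0)$ both $R$ and $R^*$ are positive, and $R$ takes every positive value. Thus the assumption of Lemma S1(ii) holds. By uniqueness of $\tau$, we have $R^*(t)=\tau(\xi,R(t))$ whenever both $R(t)$ and $R^*(t)$ are positive.

Define
$$
A(b)=\int_{a^\perp}\mathbf 1\{b\cdot y>B(a,b)\}\,g_a(y)\,dy .
$$
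Near $-a$ this function is continuous, and it vanishes only at $-a$. Choose $V$ so small that $B(a,\cdot)>0$, $B^*(a,\cdot)>0$ and $A<s_0$ on $V$. Each $b\in V\setminus\{-a\}$ is a positive multiple of some $\xi+ta$. For this $b$ we have $A(b)=M(\xi,R(t))$ and $\rho_a(b)=\tau(\xi,R(t))/R(t)$. Lemma S1(ii) completes the proof. ∎

**Lemma S3.** *Let $d\ge3$. Let $\phi$ be odd, positively homogeneous of degree one, and $C^1$ on $\mathbb R^d\setminus\{0\}$. For $x\in\mathbb R^d$, put*
$$
N_x=\{e\in\mathbb S:\phi(e)=x\cdot e\}.
$$
*Then there exists $e\in\mathbb S$ such that $e$ and $-e$ lie in the same connected component of $N_{\nabla\phi(e)}$.*

*Proof.* We use the following form of the stability of regular level sets. Let $\psi$ be $C^1$ on $\mathbb S$, and let $C$ be a component of its zero set containing no critical point. Then $C$ has a neighbourhood $U$ in which every function sufficiently close to $\psi$ in $C^1$ has a nonempty connected zero set.

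To see this, choose a smooth vector field along which $\psi$ has positive derivative on $C$. Let $U$ be the union of the short flow segments through the points of $C$. It is a neighbourhood of $C$ by the implicit function theorem. The perturbed function has exactly one zero on each segment, and that zero depends continuously on the base point.

By Euler's identity, the function $e\mapsto\phi(e)-x\cdot e$ on $\mathbb S$ has a critical zero at $e$ if and only if $x=\nabla\phi(e)$. Let
$$
W=\{(x,e):e\in N_x\}=\{(\phi(e)e+v,\,e):e\in\mathbb S,\ v\in e^\perp\}.
$$
This set is connected. Let $\Gamma$ consist of those $(x,e)\in W$ for which $e$ and $-e$ lie in the same component of $N_x$. Suppose that the lemma is false, so that $\Gamma$ contains no point $(\nabla\phi(e),e)$.

The set $\Gamma$ is nonempty. Indeed, fix $x_0\in\mathbb S$. Then $N_{tx_0}$ is the zero set of $x_0\cdot e-\phi(e)/t$. The zero set of $x_0\cdot e$ is regular, and it is connected because $d\ge3$. For large $t$, all points of $N_{tx_0}$ lie in the corresponding neighbourhood $U$. Hence $N_{tx_0}$ is nonempty and connected. It is also symmetric, since $\phi$ is odd.

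The set $\Gamma$ is closed. Let $(x_j,e_j)\in\Gamma$ converge to $(x,e)$. The components containing $\pm e_j$ have a subsequence that converges in the Hausdorff metric. The limit is a connected subset of $N_x$ containing $\pm e$.

The set $\Gamma$ is open in $W$. Let $(x,e)\in\Gamma$, and let $C$ be the component of $e$ in $N_x$. Then $-C$ is a component that meets $C$, so $C=-C$. Hence $(x,e')\in\Gamma$ for every $e'\in C$. By our supposition, $C$ contains no critical point. If $(x',e')\in W$ is close to $(x,e)$, then $\pm e'\in N_{x'}\cap U$, and this set is connected by stability.

Therefore $\Gamma=W$. This is a contradiction, because $(\nabla\phi(e),e)\in W$ for every $e$. ∎

### S1.3 Proof of Theorem 1

Sufficiency and the last assertion follow from Proposition 1(i) and (iv). Suppose that $D^*=D$.

*Step 1: the widths are proportional.* Fix $a\in\mathbb S$, and take $V$, $A$ and $\rho_a$ from Lemma S2. The function $\rho_a$ is $C^1$ near $-a$ and homogeneous of degree zero.

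Suppose that its derivative at $-a$ along some great circle is nonzero. Then $\rho_a>\rho_a(-a)$ on a short arc on one side of $-a$, and $\rho_a<\rho_a(-a)$ on a short arc on the other side. But $A$ takes every sufficiently small positive value on both arcs. This contradicts Lemma S2. Hence $\nabla\rho_a(-a)=0$.

At $b=-a$ we have
$$
B(a,b)=w(a),\qquad \nabla_bB(a,b)=c(-a)-c(a)=-\nabla w(a),
$$
and likewise for $B^*$. Therefore $\nabla(w^*/w)(a)=0$. As $a$ is arbitrary, $w^*=\lambda w$ for a constant $\lambda>0$. Replacing $X$ by $\lambda X$, we may assume that $w^*=w$. Then $\phi=q^*-q$ is odd, and $\nabla\phi$ is even.

*Step 2: a local property of $\phi$.* Let $e\in\mathbb S$ and $x=\nabla\phi(e)$. Let $N$ be the component of $e$ in $N_x$. We claim that if $N\ne\{e\}$, then $e$ is an interior point of $N$ in $\mathbb S$.

Apply Lemma S2 with $a=-e$. Since $c^*(a)-c(a)=\nabla\phi(a)=x$, we have
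$$
B^*(a,b)-B(a,b)=\phi(b)-x\cdot b .
$$
Thus $N_x\cap V=\{b\in V:\rho_a(b)=1\}$. Shrink $V$ so that $N\not\subset V$, and put $s_1=\min_{\partial V}A>0$.

For $0<s<s_1$, the set $\{b\in V:A(b)<s\}$ is open in $\mathbb S$ and contains $e$. Its boundary lies in $\{A=s\}$. The connected set $N$ meets both this open set and its complement, so it meets $\{A=s\}$. By Lemma S2, $\rho_a=1$ on all of $\{A=s\}$. It follows that $N_x$ contains the neighbourhood $\{A<s_1\}$ of $e$. Hence $N$ contains a cap about $e$, which proves the claim.

*Step 3: $\phi$ is linear.* Choose $e$ as in Lemma S3, and define $x$ and $N$ as in Step 2. Then $-e\in N$, so $N$ has nonempty interior.

At every interior point of $N$ we have $\nabla\phi=x$. If $e'$ is a limit of interior points, then $e'\in N$ and $\nabla\phi(e')=x$. Step 2, applied at $e'$, shows that $e'$ is itself an interior point. The interior of $N$ is thus open, closed and nonempty, so $N=\mathbb S$. Hence $\phi(b)=x\cdot b$ for all $b$. Replacing $X$ by $X+x$, we may assume that $q^*=q$.

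*Step 4: the densities agree.* Now $c^*=c$ and $R^*=R$. Since $R$ takes every positive value, (S1) gives $Z(\xi,r)=Z^*(\xi,r)$ for all $\xi$ and $r>0$. Lemma S1(i) yields $g_a^*=g_a$ for every $a\in\mathbb S$. Thus $f^*=f$ on every hyperplane $\partial H(a)$. By Proposition 1(iii), these hyperplanes cover $\mathcal T_u$. ∎

### S1.4 Proof of Theorem 2

The measure vanishes for all pairs if and only if $X$ and $X^*=-X$ have the same joint exceedance function. Suppose this is so. The two vectors have the same width, so Theorem 1 applies with $\lambda=1$. Writing the translation as $-2m$, we see that $-X$ and $X-2m$ have the same density on $\mathcal T_u-2m$. This is (3).

Conversely, (3) says that $X$ and $2m-X$ have the same density on $\mathcal T_u$. Proposition 1(i) and (iv) then give $\alpha_{a,b}(u')=0$ and (4) for all $u'\le u$. ∎

### S1.5 Proof of Theorem 3

Put $\kappa=h+h''$ and $e_\theta^\perp=e_{\theta+\pi/2}$. Let $K_h$ be the convex body with support function $h$. Its boundary is the curve $\gamma(\theta)=h(\theta)e_\theta+h'(\theta)e_\theta^\perp$, and $\gamma'=\kappa e_\theta^\perp$.

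For $x\notin K_h$, the set $\{\omega:e_\omega\cdot x>h(\omega)\}$ is an arc $(\theta,\theta')$ of length less than $\pi$. The point $x$ is the intersection $P_h(\theta,\theta')$ of the tangents with normal angles $\theta$ and $\theta'$. This is a bijection between such arcs and the exterior of $K_h$.

Write $P_h=\gamma(\theta)+\ell_he_\theta^\perp=\gamma(\theta')-\ell_h'e_{\theta'}^\perp$. Taking inner products with $e_{\theta'}$ and $e_\theta$ gives
$$
\ell_h=\frac{\int_\theta^{\theta'}\kappa(\omega)\sin(\theta'-\omega)\,d\omega}{\sin(\theta'-\theta)},\qquad
\ell_h'=\frac{\int_\theta^{\theta'}\kappa(\omega)\sin(\omega-\theta)\,d\omega}{\sin(\theta'-\theta)} .
$$
Differentiating $e_\theta\cdot P_h=h(\theta)$ and $e_{\theta'}\cdot P_h=h(\theta')$ shows that $P_h$ has absolute Jacobian $\ell_h\ell_h'/\sin(\theta'-\theta)$.

Let $X$ be standard bivariate normal, and let $r>0$ be the constant value of $q_u$ on $\mathbb S$. The map $T=P_h\circ P_r^{-1}$ is a diffeomorphism from $\{|x|>r\}$ onto the exterior of $K_h$. For every $\omega$, it maps $H_u(e_\omega)$ onto $\{e_\omega\cdot x>h(\omega)\}$.

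The Jacobian of $T$ is $(\ell_h/\ell_r)(\ell_h'/\ell_r')$. Each factor is a weighted average of $\kappa/r$ over $(\theta,\theta')$. Hence the Jacobian is bounded between positive constants, and it tends to $\kappa(\theta_0)^2/r^2$ as $\theta,\theta'\to\theta_0$. Also $|T(x)|\le C|x|$ for a constant $C$, because $\ell_h/\ell_r$ is bounded and $\ell_r\le|x|$.

The image under $T$ of the normal distribution restricted to $\{|x|>r\}$ therefore has a positive continuous density. This density extends positively and continuously to $\partial K_h$, and it is bounded by $C_1\exp(-|x|^2/C_2)$ for some constants $C_1,C_2$. Its total mass is less than one. Extend it positively and continuously over $K_h$ so that the total mass is one. The resulting vector $X^*$ is regular. By the mapping property of $T$, it satisfies $q_u^*(e_\omega)=h(\omega)$ and $D_u^*=D_u$. ∎

### S1.6 Proof of Theorem 4

Central symmetry clearly implies $\alpha\equiv0$. For the converse, put $X^*=-X$. Fix $a\in\mathbb S$, a unit vector $\xi\in a^\perp$ and $r>0$.

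Since $w_{u_k}(a)\to0$, the numbers $t_k=r/w_{u_k}(a)$ tend to infinity. By the mean value theorem, for some $\theta_k\in(0,1)$,
$$
B_{u_k}(a,\xi-t_ka)=r+\xi\cdot\{c_{u_k}(-a+\theta_k\xi/t_k)-c_{u_k}(a)\}.
$$
This tends to $r$, because $c$ is jointly continuous and $c_{1/2}(-a)=c_{1/2}(a)$. The vector $X^*$ has the same width, so $B^*_{u_k}(a,\xi-t_ka)\to r$ as well.

The right-hand side of (1) is the same for $X$ and $X^*$ at each $u_k$. By the continuity established in Section S1.1, passing to the limit gives $Z(\xi,r)=Z^*(\xi,r)$ at $u=1/2$. At this threshold $g_a^*(y)=g_a(-y)$. Lemma S1(i) therefore shows that $g_a$ is even.

Next, $D_u(a,b)-D_u(-a,-b)$ vanishes at every $u_k$, so its derivative at $u=1/2$ is zero. At $u=1/2$ we have $p(-a,b)=p(a,b)$ and $p(a,-b)=1-p(a,b)$. Formula (2) thus gives
$$
p(a,b)+p(b,a)=1 .
$$
Replacing $b$ by $-b$ gives $p(a,b)=p(b,a)$. Hence $p(a,b)=1/2$.

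Since $g_a$ is even and positive, this forces $B(a,b)=0$ at $u=1/2$. Fixing one $a$ and putting $m=c_{1/2}(a)$, we obtain $q_{1/2}(b)=m\cdot b$ for all $b$. Thus $c_{1/2}\equiv m$. The evenness of all the functions $g_a$ now says that $f(m+y)=f(m-y)$ for all $y$. ∎

### S1.7 Proofs of the corollaries

*Proof of Corollary 1.* After a linear change of variables, we may assume that $\Sigma=I$. For every orthogonal matrix $O$, the vectors $OX$ and $X$ have the same joint exceedance function. Theorem 1 gives
$$
q(O^Ta)=\lambda_Oq(a)+m_O\cdot a .
$$
The mean of $q$ over $\mathbb S$ is positive, by Proposition 1(ii). Averaging over $a$ therefore shows that $\lambda_O=1$. Averaging over $O$ then shows that $q(a)=r+m\cdot a$ on $\mathbb S$ for some $r$ and $m$.

Translate so that $m=0$. Then $m_O=0$, and Theorem 1 gives $f(O^Tx)=f(x)$ for $|x|\ge r$. The statement about the normal distribution is a direct application of Theorem 1. ∎

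*Proof of Corollary 2.* Condition (A) implies regularity. Near a given pair, complete $a$ and $b$ by fixed rows to an invertible matrix $L$. Then
$$
\mathbb P(a\cdot X>s,\ b\cdot X>t)=\frac1{|\det L|}\int_{y_1>0,\,y_2>0}f\bigl(L^{-1}\{y+(s,t,0,\dots,0)^T\}\bigr)\,dy .
$$
Let $(a,b,s,t)$ vary in a sufficiently small complex neighbourhood of a real point. The argument of $f$ then stays in the domain of Condition (A), and the integrand is bounded by a constant multiple of $(1+|y|)^{-d-\varepsilon}$. Hence the probability is real analytic in $(a,b,s,t)$.

The same argument applies to $\mathbb P(a\cdot X>s)$. By the analytic implicit function theorem, $q$ is real analytic, and so is $D$. The set of pairs is connected when $d\ge3$. An identity on $\mathcal O$ therefore extends to all pairs, and Theorems 1 and 2 apply. The resulting identities between analytic densities hold outside a bounded set, and hence everywhere. ∎

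To verify Condition (A) for the families in Section 5.2, let $Q$ be the positive definite quadratic form of the model and let $\nu>0$. For small $\varepsilon$, the real part of $\nu+Q(x+iy)$ is at least a constant multiple of $(1+|x|)^2$ on the domain. This gives the bounds for the normal and $t$ densities.

In the skew-normal case, the additional factor satisfies $|\Phi(s+it)|\le(1+|t|)e^{t^2/2}$, which is absorbed for small $\varepsilon$. In the skew-$t$ case, the additional factor is a univariate $t$ distribution function. Its argument is bounded and has imaginary part $O(\varepsilon)$, so the factor is holomorphic and bounded.

*Proof of Corollary 3.* Define $q_0(a)>0$ by requiring that $H_0(a)=\{a\cdot x>q_0(a)\}$ have $f_0$-mass one. The assumed convergence and monotonicity give $q_u(a)/\sigma(u)\to q_0(a)$. Consequently
$$
u^{-1}D_u(a,b)\to\int_{H_0(a)\cap H_0(b)}f_0>0 .
$$
Thus $\alpha_{a,b}(0)$ exists, and it vanishes if $f_0$ is even.

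Conversely, suppose that it vanishes for all pairs. Choose a ball about the origin that misses every $H_0(a)$. Modify $f_0$ inside this ball so that it becomes positive and continuous on $\mathbb R^d$. Its total mass $J$ is then finite and exceeds two. After division by $J$, we obtain a regular density whose measure $\alpha$ vanishes for all pairs at the threshold $1/J$.

Theorem 2 gives $f_0(x)=f_0(2m-x)$ for large $|x|$. Replace $x$ by $tx$, use homogeneity, and let $t\to\infty$. This yields $f_0(x)=f_0(-x)$. ∎

### S1.8 Proof of Proposition 2

Let $P_n$ be the empirical measure and $P$ the distribution of $X$. Let $\Delta_n$ be the supremum of $|P_n-P|$ over intersections of two open halfspaces. The shatter coefficient of this class is at most $(n+1)^{2(d+1)}$. The Vapnik–Chervonenkis inequality (Devroye, Györfi and Lugosi, 1996, Theorem 12.5) gives
$$
\mathbb P(\Delta_n>t)\le8(n+1)^{2(d+1)}e^{-nt^2/32}.
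$$

Almost surely, no hyperplane contains more than $d$ observations. Hence $\hat H(a)=\{a\cdot x>\hat q(a)\}$ satisfies $|P_n(\hat H(a))-u|\le d/n$ for all $a$. The halfspaces $\hat H(a)$ and $H(a)$ are nested, so their symmetric difference has probability at most $\Delta_n+d/n$. It follows that
$$
\sup_{(a,b)}|\hat D(a,b)-D(a,b)|\le3\Delta_n+\frac{2d}n,\qquad |\hat S-S|\le6\Delta_n+\frac{4d}n .
$$
This proves the probability bound and shows that $\hat S\to S$ in probability. For $d\ge3$, Theorem 2 says that $S=0$ exactly when (3) holds for some $m$. Since $\varepsilon_n\to0$, the statements about the test follow. ∎
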